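# Depth- And Width-Free Generalization Bounds For Low-Rank Networks With Nearly Optimal Margin Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks generalize at sizes where parameter counting guarantees nothing. For ReLU networks of depth $D$, width $p$ and rank $r$, recent bounds grow like $\sqrt{Dpr}$, and growth like $\sqrt{\log D}$ has been proposed at bounded width. We prove a bound that involves neither $D$ nor $p$. If $\Lambda$ is the inverse of the spectrally normalized margin, then $\widetilde O(\Lambda^{r-2+20/r})$ examples suffice for each fixed rank. The previous size-free estimate, which treats the network as an arbitrary homogeneous Lipschitz map, needs $\Lambda^{r-1}$ examples. We also show that $\Omega(\Lambda^{r-2})$ examples are necessary, so our exponent is within $20/r$ of optimal. For $r\ge5$, the lower bound rules out any bound that is linear in $\Lambda$ and polylogarithmic in depth.

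## 1 Introduction

Why does a network with far more parameters than training examples predict well? Margin bounds answer this question through the norms of the weights, but most of them still grow with the architecture.

Our starting point is *Nonvacuous Generalization Bounds For Deep Networks With Improved Size Dependence* (Anonymous). It states a bound of order $\sqrt{Dpr/m}$ for $m$ examples, and a second bound whose depth factor is $\sqrt{\log D}$. We study the same networks and ask how many examples are needed when only the ranks and the product of the spectral norms are controlled.

Between its first and last weight matrices, such a network is a homogeneous Lipschitz map of $\mathbb R^r$. It is therefore determined by its values on a sphere of dimension $r-1$. We show that, however deep and wide the network is, its capacity is smaller by almost a full dimension.

Section 2 reviews earlier bounds. Section 3 states ours, and Section 4 evaluates its tightness. Sections 5–7 discuss the results and the remaining questions. All proofs are in the Appendix.

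Our contributions are the following:

- We prove a margin bound with no dependence on depth or width. Its margin exponent improves on the Lipschitz estimate for every $r>20$.
- We prove a lower bound whose exponent is within $20/r$ of the upper bound.
- At fixed width and rank, we show that the depth exponent of the best bound linear in $\Lambda$ is $\frac12-\Theta(1/r)$.

### 1.1 Preliminaries

A network is a map $f(x)=W_D\sigma(W_{D-1}\cdots\sigma(W_1x))\in\mathbb R^K$, where $\sigma$ is the ReLU. Examples $(x_i,y_i)_{i\le m}$ are drawn independently from a distribution with $\|x\|_2\le R$. The margin, the empirical margin risk and the gap are

$$M_f(x,y)=f(x)_y-\max_{y'\ne y}f(x)_{y'},\qquad \hat{\mathcal R}_\gamma(f)=\frac1m\#\{i:M_f(x_i,y_i)\le\gamma\},$$

$$\operatorname{gap}_\gamma(f)=\mathbb P[M_f\le0]-\hat{\mathcal R}_\gamma(f).$$

We write $\Lambda=\max\{2,\ R\prod_i\|W_i\|_2/\gamma\}$.

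A *contraction* is a matrix of spectral norm at most one. If every $W_i$ is a contraction of rank at most $r$, the singular value decomposition gives $W_i=B_iA_{i-1}^\top$, where both factors are contractions with $r$ columns. Hence

$$f=B_D\circ\Phi_{D-1}\circ\cdots\circ\Phi_1\circ A_0^\top,\qquad \Phi_i(h)=A_i^\top\sigma(B_ih).\tag{1}$$

We call a map of the form $\Phi_i$ a *layer*. Let $\mathcal S_r$ be the set of all finite compositions of layers, of any widths. Its members are positively homogeneous, 1-Lipschitz maps of $\mathbb R^r$.

### 1.2 Notations

The width $p$ bounds all matrix dimensions. We write $|\cdot|$ for the Euclidean norm and $B(z,\varrho)$ for a closed ball. The covering number of $\mathcal S_r$ in the supremum norm on the unit ball is $\mathcal N(\mathcal S_r,\epsilon)$. For a real-valued class $\mathcal G$, the largest $\ell_\infty$ covering number on $n$ points is $\mathcal N_\infty(\mathcal G,\epsilon,n)$.

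The constant $C_0$ is absolute. The constants $c,C>0$ depend only on $r$ and may change between lines. The notation $\widetilde O$ hides logarithms and dependence on $r$ and $K$.

## 2 Related Works

### 2.1 Size dependence of generalization bounds

For rank-$r$ networks, the bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) have order $\Lambda\sqrt{D^3pr/m}$, up to logarithms. Li et al. (2019) reduced this to $\Lambda\sqrt{Dpr/m}$. The rank-sensitive bounds of Pinto et al. (2024) and Ledent et al. (2025) also grow with both depth and width.

Anonymous states the rate $\Lambda\sqrt{Dpr/m}$ as a PAC-Bayesian bound. The divergence in its proof is computed in dimension $Dp$, although the weights can have $Dp^2$ coordinates. Its $\sqrt{\log D}$ bound contains an additive term of order $pr$ that does not decrease with $m$. We use neither result.

Sampling hidden units removes the polynomial dependence on width (Hsu et al., 2021). The recent bound of Shamir (2026) needs about $\Lambda^4Dr^2$ examples, which is still linear in depth. The size-independent bounds of Golowich et al. (2018) and Sellke (2023) involve the product of Frobenius norms, which can exceed the product of spectral norms by $r^{D/2}$.

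The closest result is Lemma 1 of Magen & Shamir (2023), which extends a rank-one argument of Golowich et al. It covers all Lipschitz functions of $r$ variables and gives the size-free sample complexity $\widetilde O(\Lambda^r)$. Homogeneity immediately lowers this to $\widetilde O(\Lambda^{r-1})$, and we take this stronger form as our baseline.

### 2.2 Origin of the techniques

Our potential is a weighted Wills functional. Mourtada (2023) proved that the Wills functional decreases under 1-Lipschitz maps. We estimate how much a ReLU layer decreases it.

Our sampling step is Maurey's method, with the variance charged to the loss of squared norm as in Shamir (2026). The lower bound cuts small caps in rounds, a schedule that appears in Hanin & Sellke (2017). It also rotates vectors through many small projections, the device familiar from the quantum Zeno effect.

## 3 A generalization bound without size dependence

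Throughout, $r\ge3$ and

$$\kappa=r-2+\min\{1,\ 20/r\}.$$

### 3.1 The bound for arbitrary depth and width

We use the following standard reduction.

**Lemma 1.** *(Anthony & Bartlett, 1999, Theorem 10.1) Let $\mathcal G$ be a real-valued class and $\gamma>0$. With probability at least $1-\delta$ over independent examples $z_1,\dots,z_m$, every $g\in\mathcal G$ satisfies*

$$\mathbb P[g\le0]\le\frac1m\#\{i:g(z_i)\le\gamma\}+\sqrt{\frac8m\ln\frac{2\mathcal N_\infty(\mathcal G,\gamma/2,2m)}{\delta}}.$$

Our main result is the following.

**Theorem 2.** *Fix $r\ge3$. With probability at least $1-\delta$, every network whose weight matrices have rank at most $r$ satisfies, for every $\gamma>0$,*

$$\mathbb P[M_f\le0]\le\hat{\mathcal R}_\gamma(f)+C_0\sqrt{\frac{\mathcal C+\ln(2/\delta)}{m}},\tag{2}$$

*where*

$$\mathcal C=\min\Big\{Dpr\ln(D\Lambda),\ \ C\big(\Lambda^{\kappa}+\Lambda^2\ln(m\Lambda)+K\ln\Lambda\big)\Big\}.$$

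The first entry of the minimum is ordinary parameter counting. It recovers the rate $\sqrt{Dpr/m}$ up to a logarithm. The second entry depends on neither the depth, the width nor the input dimension. It comes from a new covering estimate.

**Theorem 3.** *For $r\ge3$ and $0<\epsilon<1$,*

$$\ln\mathcal N(\mathcal S_r,\epsilon)\le C\epsilon^{-\kappa}.\tag{3}$$

The proof follows the image of a ball through the network. While this image is thick, we replace by the identity every ReLU whose hyperplane cuts it only slightly. The potential shows that the remaining units have a short description.

The replaced units can still cause a large error at an input that they push a long way. For such inputs we store the final output at a checkpoint on the trajectory. The same potential bounds the number of checkpoints. When the image becomes thin, it has lost a dimension, and we continue with smaller balls.

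### 3.2 Depth dependence at bounded width

Applying $\min\{a,b\}\le a^{1-2/\kappa}b^{2/\kappa}$ to $\mathcal C$ gives a bound that is linear in $\Lambda$, as most earlier bounds are.

**Corollary 4.** *On the event of Theorem 2,*

$$\operatorname{gap}_\gamma(f)\le\widetilde O\left(\frac{\Lambda\,(Dp)^{\frac12-\frac1\kappa}}{\sqrt m}\right).\tag{4}$$

Table 1: Number of examples for a small constant gap at rank $r$, with logarithms omitted. The Lipschitz bound and the last two rows also omit constants depending on $r$.

| Bound | Examples |
|---|---|
| Bartlett et al. (2017); Neyshabur et al. (2018) | $\Lambda^2D^3pr$ |
| Golowich et al. (2018) | $\Lambda^2Dr^D$ |
| Li et al. (2019); Anonymous | $\Lambda^2Dpr$ |
| Shamir (2026) | $\Lambda^4Dr^2$ |
| Magen & Shamir (2023), with homogeneity | $\Lambda^{r-1}$ |
| **Theorem 2** | $\min\{Dpr,\ \Lambda^{r-2+\min(1,20/r)}\}$ |
| **Theorem 5** (lower bound at large depth) | $\Lambda^{r-2}$ |

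## 4 Evaluation of Tightness

We evaluate the bound against a worst-case construction.

**Theorem 5.** *Let $r\ge3$ and $\Lambda\ge C$. There are $N\ge c\Lambda^{r-2}$ unit vectors in $\mathbb R^r$ with the following property. Every binary labeling of them is realized, with margin greater than $1/\Lambda$, by a network of width $r$ and depth at most $C\Lambda^r$ whose weight matrices are contractions.*

*Consequently, there is a distribution for which, for all $m\ge N$,*

$$\mathbb E\sup_f\operatorname{gap}_{1/\Lambda}(f)\ge\frac14\sqrt{N/m},$$

*where the supremum is over these networks.*

Thus $\kappa$ cannot be replaced by any number below $r-2$ in Theorem 2 when $r\ge5$. Taking $D$ of order $\Lambda^r$ also shows that the depth exponent in (4) cannot be lowered below $\frac12-\frac2r$. In particular, for $p\ge r\ge5$ there is no bound of the form $\Lambda\operatorname{polylog}(D,\Lambda,m)/\sqrt m$.

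## 5 Discussion

At a fixed normalized margin, capacity stays bounded as depth and width grow. At large rank, the limiting capacity is smaller than the Lipschitz estimate by almost a factor $\Lambda$, and Theorem 5 shows that no larger power of $\Lambda$ can be saved. If the bound is required to be linear in $\Lambda$, a power of the depth is unavoidable.

The results have limitations. The exponents differ by up to $20/r$, and for $r\le20$ our upper exponent is the Lipschitz one. The constant $C$ grows rapidly with $r$, so we do not claim numerically nonvacuous values for practical networks. We also do not use the distance from initialization.

## 6 Conclusion

For ReLU networks of rank $r$ and unrestricted size, the margin exponent of the sample complexity is $r-2+O(1/r)$. This removes both depth and width from the $\sqrt{Dpr}$ bound, at a nearly optimal cost in the margin.

## 7 Future directions

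We expect the exponent to equal $r-2$ for $r\ge4$. A proof would have to exploit the similarity between outputs stored at nearby checkpoints, which we encode separately. It also remains to find the exact depth exponent between $\frac12-\frac2r$ and $\frac12-\frac1\kappa$.

# A Appendix

## A.1 Auxiliary Lemmas

Consider a layer $\Phi(y)=A^\top\sigma(By)$, where $A$ and $B$ have rows $a_j$ and $b_j$. Discard units with $b_j=0$ and put

$$\mu_j=|b_j|^2,\qquad \nu_j=-b_j/|b_j|,\qquad d_j(y)=\sigma(\langle\nu_j,y\rangle).$$

Then $\sum_j\mu_j\le r$ and

$$\Phi(y)=A^\top By+\sum_j\sqrt{\mu_j}\,d_j(y)\,a_j.\tag{5}$$

To *drop* a unit is to delete its term from the sum. This replaces its ReLU by the identity. Let $J$ be any set of units that are not dropped. The inequality $(\sigma(s)-\sigma(t))^2\le(s-t)(\sigma(s)-\sigma(t))$ gives

$$|y-y'|^2-|\Phi y-\Phi y'|^2\ge\sum_{j\in J}\mu_j\langle\nu_j,y-y'\rangle\big(d_j(y)-d_j(y')\big).\tag{6}$$

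The $j$th term is at least $\mu_j(d_j(y)-d_j(y'))^2$.

**The potential.** Fix $0<\omega<1$. A *configuration* $Y$ is a finite indexed family in $\mathbb R^r$ of diameter at most 4. Each member is marked as *ordinary* or as an *anchor*. The *score* of a member $y$ at $g\in\mathbb R^r$ is $|g-y|^2$, plus 2 if $y$ is an anchor. Define

$$E(g)=\exp\Big(-\frac{\omega^2}{2}\cdot\text{least score at }g\Big),\qquad \Psi(Y)=\int_{\mathbb R^r}E(g)\,dg.$$

We have $0\le\Psi\le C\omega^{-r}$, and deleting members cannot increase $\Psi$. A unit $j$ is *anchored* if some anchor $w$ satisfies $\langle\nu_j,w\rangle\le-\omega$.

**Lemma A1.** *Let $\Phi$ be a layer, possibly with dropped units, and put $\Delta\Psi=\Psi(Y)-\Psi(\Phi Y)$. Then $\Delta\Psi\ge0$. Moreover, let $J$ be a set of anchored units that are not dropped, and let $0<4\tau\le\omega$.*

*(a) If each $j\in J$ has an ordinary member $y$ with $d_j(y)\ge\tau$, then*

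$$\Delta\Psi\ge c\,\tau^{(r+1)/2}\sum_{j\in J}\mu_j.$$

*(b) If the ordinary members are $\eta$-separated and $100\tau\le\eta\le1$, then*

$$\Delta\Psi\ge\frac{c\,\eta^{r-1}}{\ln^2(2|Y|)}\sum_{j\in J}\ \sum_{y\text{ ordinary}}\mu_j\,d_j(y)\,\mathbf 1[d_j(y)\le4\tau].$$

**Proof.** *Monotonicity.* Up to a fixed factor, $\Psi(Y)=\mathbb E\max_yU_y$. Here $U_y=w_y\exp(G_y-\frac12\mathbb EG_y^2)$, the weight $w_y$ depends only on the mark, and $G_y=\omega\langle G,y\rangle$ for a standard Gaussian vector $G$.

Replace the maximum by $H=\|\cdot\|_q$ and interpolate the covariances of two configurations linearly. By homogeneity, $\sum_{y'}U_{y'}\partial_{yy'}H=0$. Gaussian integration by parts therefore gives

$$\frac{d}{dt}\mathbb EH(U)=-\frac14\sum_{y\ne y'}\Big(\frac d{dt}\mathbb E(G_y-G_{y'})^2\Big)\,\mathbb E[U_yU_{y'}\partial_{yy'}H].$$

The mixed derivatives of $H$ are nonpositive. Letting $q\to\infty$, we see that $\Psi$ cannot increase when no pairwise distance increases.

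*A comparison path.* Choose levels $0<s_j\le4\tau$ such that

$$\sum_{j\in J}\mu_js_j\le2r\min_{j\in J}s_j.\tag{7}$$

Put $t_j=\min(d_j,s_j)$ and $V=\sum_{j\in J}\mu_jt_j\nu_j$. Move each member along $y(u)=y-uV(y)$ for $0\le u\le1/(16r)$. No member moves by more than $\min_js_j/8$.

For two members $y,y'$, use primes for values at $y'$. Since $\|B\|_2\le1$,

$$\mathcal D:=\langle V-V',y-y'\rangle=\sum_j\mu_j|t_j-t_j'|\,|\langle\nu_j,y-y'\rangle|\ge\sum_j\mu_j(t_j-t'_j)^2\ge|V-V'|^2.$$

By (6), $|y(u)-y'(u)|^2\ge|y-y'|^2-2u\mathcal D\ge|\Phi y-\Phi y'|^2$. Hence $\Delta\Psi$ is at least the decrease of $\Psi$ along the path. By Cauchy–Schwarz,

$$\sum_j\mu_j|t_j-t'_j|\,|\langle\nu_j,y(u)-y'(u)\rangle|\le(1+u)\mathcal D\le2\langle V-V',y(u)-y'(u)\rangle.\tag{8}$$

At time $u$, partition $\mathbb R^r$ into polyhedral cells according to which member has the least score, breaking ties by index. On the cell of $y$ we have $\partial_uE=\langle V(y),\nabla E\rangle$. The wall $\Gamma_{yy'}$ between two cells has unit normal $n_{yy'}$ in the direction of $y(u)-y'(u)$. The divergence theorem and (8) give

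$$-\frac{d\Psi}{du}=\sum_{\{y,y'\}}\langle V-V',n_{yy'}\rangle\int_{\Gamma_{yy'}}E\ \ge\ \frac12\sum_j\mu_j\sum_{\{y,y'\}}|t_j-t_j'|\,|\langle\nu_j,n_{yy'}\rangle|\int_{\Gamma_{yy'}}E.\tag{9}$$

Assign the value $t_j(y)$ to the cell of $y$. The last inner sum is then the integral, over all lines parallel to $\nu_j$, of the absolute jumps of this function weighted by $E$.

*Lines with large jumps.* Let $y$ be ordinary with $d_j(y)\ge s_j$. Consider the line $y(u)+v+\lambda\nu_j$ with $v\perp\nu_j$. We take $|v|\le\sqrt{s_j}/2$ in case (a) and $|v|\le\eta/4$ in case (b).

At $\lambda=1$, the score of $y$ is below 2, so no anchor wins. Let $y'$ be ordinary with $d_j(y')<s_j/2$, and put $e=y'(u)-y(u)$. Then $\langle\nu_j,e\rangle\le-s_j/4$. The score of $y'$ exceeds that of $y$ by at least

$$|e|^2-2|v||e|+s_j/2>0,$$

where in case (b) we use $|e|\ge\eta/2$. The winner therefore has $t_j\ge s_j/2$.

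At $\lambda=-40/\omega$, compare any member $y'$ with $d_j(y')>0$ to an anchor $w$ with $\langle\nu_j,w\rangle\le-\omega$. We have $\langle\nu_j,y'(u)-w(u)\rangle\ge\omega/2$, and the score of $w$ at $\lambda=0$ is at most 33. So $w$ beats $y'$ by at least $40-33$, and the winner has $t_j=0$.

Between these two values of $\lambda$ we have $E\ge c$. Each such line thus contributes at least $cs_j$ to the inner sum in (9).

*Part (a).* Take $s_j=\tau$, which satisfies (7). The lines above have cross-section at least $c\tau^{(r-1)/2}$. Integrate (9) over $u$.

*Part (b).* Ignore units that contribute zero to the claimed bound. For each other unit, choose $s_j>0$ to maximize $s_j|Z_j|$, where $Z_j$ is the set of ordinary $y$ with $s_j\le d_j(y)\le4\tau$. The contribution of $j$ to the double sum is at most $(1+\ln|Y|)\mu_js_j|Z_j|$.

Put $\bar s=r^{-1}\sum_j\mu_js_j$. Units with $s_j<\bar s/(2|Y|)$ carry at most half of $\sum_j\mu_js_j|Z_j|$. Split the others into the group $s_j\ge\bar s$ and $O(\ln(2|Y|))$ dyadic groups below $\bar s$. Every group satisfies (7). Use the group with the largest contribution.

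The projections of the moved points of $Z_j$ onto $\nu_j^\perp$ are $\eta/2$-separated. Their lines therefore have total cross-section at least $c\eta^{r-1}|Z_j|$. Integrating (9) proves (b). ∎

**Blocks.** For the remaining lemmas, let $r>20$. Fix a sufficiently small $\beta=\beta(r)>0$. Let $\zeta$ be sufficiently small in terms of $r$ and $\beta$, and set

$$\omega=\zeta^\beta,\qquad \ell=\zeta^{10/(r+5)},\qquad \zeta\le\eta\le\frac{\ell}{100r},\qquad \tau=\frac{\eta^2}{\ell}.$$

Then $100r\tau\le\eta$, and we may assume $\tau\le c\,\omega^{r+3}$ for any fixed $c$. We write $a\lesssim b$ for $a\le C\omega^{-C}\ln^C(1/\zeta)\,b$, with $C$ independent of $\beta$.

A *block* consists of balls $Q=B(z,1)$ and $Q^+=B(z,2)$ with $|z|\le C\eta/\zeta$, together with layers $\Phi_1,\dots,\Phi_T$. Write $h_t=\Phi_t\circ\dots\circ\Phi_1$. For every $0\le t<T$ we require:

- **(F1)** $h_t(Q^+)$ has extent at least $10\omega$ in every direction.
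- **(F2)** Either $|z|<8$ or $|h_t(z)|\ge|z|/2$.

Fix an $\eta$-net $X$ of $Q$ and an $\omega$-net $U$ of $Q^+$, of sizes at most $C\eta^{-r}$ and $C\omega^{-r}$. Unless stated otherwise, the anchors for layer $t$ are $h_{t-1}(U)$. They have extent at least $8\omega$ in every direction.

Let $y_t$ be a trajectory started at time $s$ with $|y_s-h_s(z)|\le9$. By (6), an anchored unit reduces the sum of its squared distances to the anchors by at least $\omega\mu_jd_j(y_{t-1})$. Therefore

$$\sum_{t>s}\ \sum_{j\text{ anchored in layer }t}\mu_jd_j(y_{t-1})\le C\omega^{-r-1}.\tag{10}$$

Define the *travel* of an input $x$ by

$$P_t(x)=\sum_{s\le t}\ \sum_{j\text{ anchored in layer }s}\mu_j\,d_j(h_{s-1}x)\,\mathbf 1[d_j(h_{s-1}x)\le2\tau].$$

**Lemma A2.** *Units of a block can be dropped so that the resulting maps $\tilde h_t$ satisfy*

$$|\tilde h_t(x)-h_t(x)|^2\le2\tau P_t(x)\quad(x\in X\cup U),\qquad \sum_{j\text{ kept}}\big(|a_j|^2+|b_j|^2\big)\lesssim\tau^{-(r+1)/2}.$$

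**Proof.** In layer $t$, drop $j$ exactly when $d_j(\tilde h_{t-1}x)<\tau$ for all $x\in X\cup U$.

*The error.* We use induction on $t$. By the inductive hypothesis and (10), errors at time $t-1$ are at most $\omega$. For a dropped unit, every anchor therefore satisfies $\langle\nu_j,w\rangle\le2\omega$. Since the anchors have extent at least $8\omega$, the unit is anchored.

Let $s$ and $\tilde s$ be the two preactivations of a unit. A kept unit does not increase their squared difference. A dropped unit does not change it if $s\ge0$. If $s=-\sqrt{\mu_j}\,d<0$, the increase is

$$2s\tilde s-s^2\le\mu_jd(2\tau-d)\le2\tau\mu_jd\,\mathbf 1[d\le2\tau].$$

Summing over units and applying the contraction $A^\top$ completes the induction.

*Incoming weights.* Apply Lemma A1(a) to the pruned layers, with ordinary members $\tilde h_{t-1}(X\cup U)$ and anchors $\tilde h_{t-1}(U)$. The potential telescopes. Hence the kept units that are anchored in these configurations satisfy $\sum\mu_j\lesssim\tau^{-(r+1)/2}$.

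The pruned anchors have extent at least $6\omega$. So for any other kept unit, two of them have values of $d_j$ differing by at least $\omega$. Let $\Delta_t$ be the decrease in layer $t$ of the sum of their squared pairwise distances. Then $\sum_t\Delta_t\le C\omega^{-2r}$, and (6) bounds $\sum\mu_j$ over these other units by $C\omega^{-2r-2}$.

*Outgoing weights.* Let $t<T$, let $J$ be the kept units of layer $t$, and let $A_J$ consist of the corresponding rows of $A$. For two pruned anchors, let $e$ be the difference of their hidden activations, and put $v=A^\top e$. Then

$$|Av-e|^2\le|e|^2-|v|^2\le\Delta_t,\qquad |e_J|^2\le16\sum_{j\in J}\mu_j.$$

The anchors still have extent at least $6\omega$ after the layer, so some pair has $|A_Jv|\ge6\omega\|A_J\|_2$. It follows that

$$\sum_{j\in J}|a_j|^2\le r\|A_J\|_2^2\le C\omega^{-2}\Big(\Delta_t+\sum_{j\in J}\mu_j\Big).$$

Sum over $t<T$. Layer $T$ adds at most $r$. ∎

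**Lemma A3.** *Every block has a list of $\lesssim\eta^{-(r-2)}\ell^{-2}$ checkpoints $(t,y)$, with $y\in h_t(Q^+)$, with the following property. If $x\in X$ and $P_T(x)>3\ell$, then some checkpoint and some $\lambda\in[1,2]$ satisfy*

$$P_t(x)\le3\ell,\qquad |\lambda h_t(x)-y|\le\eta.$$

**Proof.** For such an $x$, let $t_x$ be the first time at which $P_t(x)\ge\ell$. One layer adds at most $2r\tau\le\ell$ to the travel. Thus $P_{t_x}(x)\le2\ell$, the remaining travel exceeds $\ell$, and $t_x<T$. We claim that

$$|h_{t_x}(x)|\ge a\max(1,|x|),\qquad a=c\,\ell\,\omega^{r+1}.\tag{11}$$

For $|z|\ge8$, this follows from (F2). For $|z|<8$, apply (10) to the unit vector in the direction of $h_{t_x}(x)$ and use homogeneity.

Associate with $x$ the dilates $\lambda x\in Q^+$ with

$$\lambda=1+\frac{3i\eta}{|h_{t_x}(x)|}\le1+\frac1{\max(1,|x|)},\qquad i=0,1,\dots.$$

There are at least $n_0=\max(1,a/(3\eta))$ and at most $1+1/\eta$ of them. Their images are $3\eta$-separated at every time up to $t_x$. Define $P_t^+$ like $P_t$, with threshold $4\tau$ in place of $2\tau$. Each dilate has $P^+_{t_x}\ge\ell$.

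Process the layers in order, with all dilates initially uncaught. After layer $t$, as long as some uncaught dilate $x'$ has $P_t^+(x')\ge\ell$, call it a *leader* and record $(t,h_t(x'))$. Declare caught every uncaught dilate whose image at time $t$ is within $\eta$ of this point.

Distances never increase. Hence the leaders recorded at time $t$ or later are $\eta$-separated at time $t-1$. Apply Lemma A1(b) to layer $t$, with these leaders as the ordinary members, and sum over $t$. Removing leaders only lowers the potential. If there are $L$ leaders, we obtain

$$L\,\ell\,\eta^{r-1}\lesssim1.$$

The dilates of one $x$ are caught by time $t_x$, by at least $n_0$ distinct records. Retain each record independently with probability $\min\{1,C\ln(1/\eta)/n_0\}$. By a union bound and Markov's inequality, some outcome retains a record for every $x$ and has size at most

$$CL\ln(1/\eta)/n_0\lesssim\eta^{-(r-2)}\ell^{-2}.\qquad∎$$

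**Lemma A4.** *Given a list of $n\le\zeta^{-C}$ times, there is a string of $\lesssim n+\zeta^{-2}\tau^{-(r+1)/2}$ bits that determines points $\bar h_t(x)$ with*

$$|\bar h_t(x)-\tilde h_t(x)|\le\sqrt r\,\eta$$

*for all $x\in X$ and all listed $t$.*

**Proof.** Choose $\alpha=c\zeta^2\le1$ so that $\alpha|x|^2\le\eta^2/10$ on $Q$. Draw each kept unit independently with probability

$$q_j=\min\{1,\ 2(|a_j|^2+|b_j|^2)/\alpha\}.$$

In the sum in (5), retain only the drawn terms and divide each by $q_j$. Let $\hat h_t$ be the resulting trajectory of a fixed $x$.

Given $\hat h_{t-1}=y$, the mean of $\hat h_t$ is $\tilde\Phi_ty$, where $\tilde\Phi_t$ is the pruned layer. By (6) with $y'=0$, its total variance is at most

$$\frac\alpha2\sum_{j\text{ kept}}\mu_jd_j(y)^2\le\frac\alpha2\big(|y|^2-|\tilde\Phi_ty|^2\big).$$

Consequently, $S_t=|\hat h_t-\tilde h_t(x)|^2+\alpha|\hat h_t|^2$ is a nonnegative supermartingale with $S_0\le\eta^2/10$.

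Call a time an *event* if it is listed or a unit is drawn there. The layers between events are linear contractions. The map from one event to the next therefore has the form

$$y\mapsto Ly+\sum_i\sigma(\langle u_i,y\rangle)v_i,\qquad \|L\|_2,\ |u_i|,\ |v_i|\le1,$$

with one term for each drawn unit. Round these coefficients to precision $\zeta^{C'}$, and stop the process when its error first exceeds $\eta$.

Before stopping, all states have norm at most $C/\zeta$. Rounding at an event with $n_t$ drawn units thus adds at most $C\zeta^{C'-2}(1+n_t)^2$ to $S_t$. By Lemma A2, the expected number of drawn units is $\lesssim\zeta^{-2}\tau^{-(r+1)/2}$. For $C'$ large, the expected total of the additions is at most $\eta^2/10$. Optional stopping shows that the error ever exceeds $\eta$ with probability at most $1/5$.

Take $C\ln(1/\zeta)$ independent copies. With positive probability, a majority succeeds for every $x\in X$, and the total number of drawn units is at most twice its expectation. Store these rounded networks, marking the listed times. Let $\bar h_t$ be their coordinatewise median. ∎

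## A.2 Proofs of the theorems

### A.2.1 Proof of the covering bound (Theorem 3)

The 1-Lipschitz maps from the sphere $S^{r-1}$ to the unit ball have entropy at most $C\epsilon^{-(r-1)}$ (Kolmogorov & Tikhomirov, 1959). By homogeneity, this settles $r\le20$.

Assume $r>20$ and fix $F\in\mathcal S_r$. We encode $F$ by a tree of *tasks*. A task asks for a tail of $F$, meaning the composition of the layers after some time, on a ball $B(z,\varrho)$. Homogeneity extends its solution, with no larger error, to $[0,1]\cdot B(z,\varrho)$. The root asks for $F$ on the unit ball. Centers lie on a fixed grid of mesh $\zeta/r$. For each task, put $\eta=\zeta/\varrho$.

*Leaves.* An empty tail needs no description. If $\eta>\ell/(100r)$, store the tail to accuracy $\zeta$ on a $\zeta$-net of the boundary sphere. Every point of the ball is a boundary point multiplied by a number in $[0,1]$. This solves the task with $\lesssim\eta^{-(r-1)}\lesssim\eta^{-(r-2)}\ell^{-1}$ bits.

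*Children.* Otherwise, rescale the ball to radius one. Run the tail until the first time $T$ at which it ends or (F1) or (F2) fails. These $T$ layers form a block. If layers remain, we create children for the remaining tail. Their balls $Q'$ will satisfy $h_T(Q)\subset\bigcup[0,1]\cdot Q'$.

If (F2) fails, create one child of radius $1+\eta$, centered within $\eta$ of $h_T(z)$. Call this a *restart*.

If only (F1) fails, let $n$ be a unit vector along which $h_T(Q^+)$ has extent below $10\omega$. There are two cases:

- If $|z|<8$, then $9z/8\in Q^+$, so $|\langle n,h_Tz\rangle|\le80\omega$.
- If $|z|\ge8$, then $z+z/|z|\in Q^+$, so (F2) gives $|\langle n,h_Tz\rangle|\le20\omega|h_Tz|$. Changing $n$ by at most $C\omega$ makes it orthogonal to $h_Tz$.

In both cases, $h_T(Q)$ lies within $C\omega$ of a disc $Z$ of radius one in a hyperplane through the origin.

If $\operatorname{dist}(0,Z)\ge2$, a dilation by some $\lambda\in[1,2]$ takes any given point of $Z$ to its relative boundary, an $(r-2)$-sphere. Otherwise $Z\subset B(0,4)$. Such a dilation then takes any point of $Z$ of norm at least $\omega$ to one of the spheres of radius $2^{-i}\in[\omega,4]$ about the origin of the hyperplane.

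Cover the $C\omega$-neighborhoods of these spheres, and in the second case of the origin, by balls of radius $\omega$. This gives at most $C\omega^{-(r-2)}$ children. Call this a *branching*.

*Size of the tree.* Return to the original units. A restart requires $|z|\ge8\varrho$ and multiplies the norm of the center by at most $2/3$. There are therefore at most $C\ln(1/\zeta)$ consecutive restarts. Together they increase the radius by a factor of at most 2, since $\varrho\ge\zeta/\ell$.

Each branch thus contains at most $2/\beta$ branchings. A branching increases the norm of the center by at most $C\varrho$, so all centers have norm at most $C$, as a block requires. All radii are at least $\zeta$, since $\omega\ge\ell$. Finally, a branching multiplies the sum of $\varrho^{r-2}$ by at most $C$. Hence

$$\sum_{\text{tasks}}\varrho^{r-2}\le C_\beta\ln(1/\zeta),\tag{12}$$

where $C_\beta$ depends on $r$ and $\beta$.

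*The code of a block.* Work again in block units. Store the checkpoints $(t,y)$ of Lemma A3 in time order. With each, store the value $F_t(y)$ of the tail after time $t$. Both $y$ and $F_t(y)$ are stored to accuracy $\eta$. Store also the string of Lemma A4 for these times and for $T$, and the balls of the children. Only the order of the times is needed, so no layer index is stored.

Since $\eta\ge\zeta$ and $\ell^{(r+5)/2}=\zeta^5$,

$$\zeta^{-2}\tau^{-(r+1)/2}\le\eta^{-(r-2)}\zeta^{-5}\ell^{(r+1)/2}=\eta^{-(r-2)}\ell^{-2}.$$

The code of the task therefore has length $\lesssim\eta^{-(r-2)}\ell^{-2}$.

*Decoding.* Round the input to a point $x\in X$. By Lemmas A2 and A4, at every stored time with $P_t(x)\le3\ell$ we have

$$|\bar h_t(x)-h_t(x)|\le(\sqrt6+\sqrt r)\,\eta.\tag{13}$$

Scan the checkpoints in order. Stop at the first one whose stored point is within $(2\sqrt6+2\sqrt r+2)\eta$ of $\lambda\bar h_t(x)$ for some $\lambda\in[1,2]$. Output its stored value divided by $\lambda$.

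If $P_T(x)\le3\ell$, then (13) holds at every stored time. Otherwise, Lemma A3 ensures that the scan stops at a time when (13) still holds. In either case, an output produced by the scan has error at most $C\eta$, because $F_t$ is homogeneous and 1-Lipschitz.

If the scan never stops, then (13) holds at $T$. If the network has ended, output $\bar h_T(x)$. Otherwise, move $\bar h_T(x)$ to a nearest point of $\bigcup[0,1]\cdot Q'$ and decode with the corresponding child. This adds error at most $C\eta$.

*Conclusion.* Each task on a branch adds error at most $C\zeta$ in the original units. The total error is at most $C_\beta\zeta\ln(1/\zeta)$. By (12), the total code length is at most

$$C_\beta\,\zeta^{-(r-2)-\frac{20}{r+5}-C\beta}\ln^C(1/\zeta).$$

Fix $\beta$ with $\frac{20}{r+5}+C\beta<\frac{20}r$, and take $\zeta=c\epsilon/\ln(2/\epsilon)$. The decoded functions form an $\epsilon$-cover of logarithmic size at most $C\epsilon^{-\kappa}$. ∎

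### A.2.2 Proof of Theorem 2

By homogeneity, assume $R=1$ and that all weight matrices are contractions. It suffices to treat margins $1/\Lambda$ with $\Lambda=2^i$, $i\ge1$, because decreasing the margin decreases the empirical margin risk. The margin $M_f$ is 2-Lipschitz in $f(x)$. We cover the three parts of (1), each to accuracy $\epsilon=1/(20\Lambda)$.

- By Theorem 4 of Zhang (2002), linear forms of norm at most one on $n$ points of the unit ball have $\ell_\infty$ entropy at most $C_0\epsilon^{-2}\ln(2n/\epsilon)$. Apply this to each of the $r$ coordinates of $A_0^\top x$ at accuracy $\epsilon/\sqrt r$, and project the result onto the unit ball. The cost is $C\Lambda^2\ln(m\Lambda)$.
- The middle part costs $C\Lambda^\kappa$ by Theorem 3.
- A volumetric net of the $K\times r$ contractions $B_D$ costs $CK\ln\Lambda$.

All the true maps are 1-Lipschitz, so the errors add. This gives the second entry of $\mathcal C$.

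For the first entry, replace each of the $2D$ factors $A_i,B_i$ by a contraction from a volumetric net of accuracy $\epsilon/(2D)$. The cost is $C_0Dpr\ln(D\Lambda)$.

Apply Lemma 1. For the second entry, take a union bound over $i$ with weights proportional to $i^{-2}$. For the first, take a union bound over $(i,D,p)$ with weights proportional to $(iDp)^{-2}$. The extra logarithms are absorbed by the respective entries. ∎

### A.2.3 Proof of Theorem 5

We first construct a sequence of projections onto halfspaces through the origin, and then realize it as a network.

Let $e_0,\dots,e_{r-1}$ be the standard basis. Put $\theta=1/(10\sqrt r)$ and let $\rho$ be small. Choose at least $c\rho^{-(r-2)}$ unit vectors $v_i\perp e_0$ that are $\rho$-separated and satisfy $|\langle v_i,e_1\rangle|\le1/2$. The inputs are $x_i=\cos\theta\,e_0+\sin\theta\,v_i$.

*Writing the labels.* Obtain $n_i$ by rotating $v_i$ through the angle $\rho/100$, toward or away from $e_1$ according to its label. Then

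$$x_i=a_0e_0+s_0n_i+w_i,\qquad a_0=\cos\theta,\quad s_0=\sin\theta\cos(\rho/100),$$

where $w_i$ is orthogonal to $e_0$ and $n_i$, and $|w_i|\le s_0\rho/50$.

Put $\chi_q=(s_0/a_0)(1-\rho^2/100)^q$. In round $q=1,2,\dots$, project successively onto all the halfspaces

$$\{h:\langle n_i,h\rangle\le\chi_q\langle e_0,h\rangle\}.$$

Stop after the first round with $\chi_q\le\chi_0/2$. This uses at most $C\rho^{-r}$ projections.

We claim that each point is moved only by its own halfspaces. Inductively, during round $q$ the $i$th point equals $h=ae_0+sn_i+w_i$, with $a_0\le a\le1$ and $s/a\in\{\chi_{q-1},\chi_q\}$. In particular, $|w_i|\le s\rho/20$. For $i'\ne i$, the distance $\Delta=|n_i-n_{i'}|$ is at least $\rho/2$. Hence

$$\langle n_{i'},h\rangle\le s(1-\Delta^2/2)+\Delta|w_i|\le s(1-\rho^2/10)\le\chi_qa,$$

which proves the claim.

The final pair $(a,s)$ is therefore the same for all points and all labelings, and $s\le2s_0/3$. The $i$th point ends at $x_i+(a-a_0)e_0-(s_0-s)n_i$.

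Now project onto the plane spanned by $e_0$ and $e_1$. The $i$th point has norm at least $1/2$, and its angle from $e_0$ is $\psi_i\pm\xi_i\in[-\theta,\theta]$. The sign is determined by its label. The numbers $\psi_i$ and $\xi_i$ do not depend on the labeling, and $c_1\rho\le\xi_i\le c_2\rho$ for positive constants depending on $r$.

*Making the threshold common.* Put $L=4c_2\rho$. By averaging, there is $\psi_*\in[-\theta-2L,-\theta]$ such that a constant fraction of the $\psi_i$ lie within $c_1\rho/2$ of $\psi_*+L/2+2L\mathbb Z$. Keep only those inputs.

Let $k$ be minimal with $\psi_*+2^kL\ge\theta$. Fold the plane, toward smaller angles, along the lines at angles

$$\psi_*+2^{k-1}L,\ \dots,\ \psi_*+2L,\ \psi_*+L.$$

This sends the angle $\psi$ to $\psi_*+\operatorname{dist}(\psi-\psi_*,2L\mathbb Z)$. The two classes now lie on opposite sides of the line at angle $\psi_*+L/2$, at distance at least $c\rho$ from it.

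To approximate one fold, let $b$ be the unit normal of its line in the plane, pointing toward larger angles. Put $n=\lceil\rho^{-2}\rceil$. Project successively onto the halfspaces with outer normals

$$\sin(j\pi/n)\,b-\cos(j\pi/n)\,e_2,\qquad j=1,\dots,n.$$

These projections fix the points of the plane with $\langle b,h\rangle\le0$. For the other points, they multiply the $b$-coordinate by $-\cos^n(\pi/n)$. Each fold thus has error $O(\rho^2)$. The total error is $O(\rho^2\ln(1/\rho))$, so a separation of $c\rho$ remains.

*Realization by ReLU.* Each halfspace above has a unit vector $u$ on its boundary that is within angle $4\theta$ of all current points. In the first stage, take $u$ proportional to $e_0+\chi_qn_i$. In the second, take the direction of the fold line.

Choose an orthogonal matrix $O$ whose first row is the inner normal and whose other rows each have inner product $1/\sqrt{r-1}$ with $u$. These other rows are positive on all current points. So $h\mapsto O^\top\sigma(Oh)$ performs the required projection on them.

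Merge consecutive linear maps and end with the two outputs $\pm\langle w,h\rangle/\sqrt2$, where $w$ is a unit normal of the separating line. The network has width $r$, depth at most $C\rho^{-r}$ and margin at least $c\rho$. All its weight matrices are contractions. Taking $\rho=C/\Lambda$ proves the first assertion.

*The gap.* Draw inputs uniformly from these $N$ points, with independent fair labels. Let $S_i$ be the sum of the $\pm1$ labels observed at point $i$. The network realizing the majority labels has error $1/2$ and empirical margin risk $\frac12-\frac1{2m}\sum_i|S_i|$.

For $m\ge N$, we have $\mathbb ES_i^2=m/N$ and $\mathbb ES_i^4\le4(m/N)^2$. Hölder's inequality gives $\mathbb E|S_i|\ge\frac12\sqrt{m/N}$. The expected gap is therefore at least $\frac14\sqrt{N/m}$. ∎
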